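# Random Grids Break the Curse of Dimensionality for Dynamic Games with Bounded Transition Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study stationary Markov equilibria of discounted games with finitely many players and actions, a $d$-dimensional continuous state, and a bounded transition density that can be evaluated. We prove that any equilibrium of the game restricted to $N$ random states extends to the whole state space with expected average regret $O(1/\sqrt N)$. The constant depends on the density bound but not otherwise on $d$, and no contraction, uniqueness or smoothness is assumed. Average regret $\epsilon$ is therefore attainable with $O(1/\epsilon^4)$ evaluations of the primitives, and we show that the exponent 4 is optimal already for two players. The method solves one finite game with $O(1/\epsilon^2)$ states, a step for which we do not claim polynomial time. Under a Lipschitz condition, polynomially many evaluations give an $\epsilon$-equilibrium at every state.

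**Keywords:** dynamic games, Markov perfect equilibrium, curse of dimensionality, random grids, information-based complexity, empirical processes

## 1. Introduction

In a dynamic game, several players observe a state $s_t$ and choose actions. The actions determine their current utilities and the distribution of the next state. A *stationary Markov perfect equilibrium* assigns to each player a decision rule, depending on the current state alone, that is optimal against the rules of the others. Since Ericson and Pakes (1995) this has been the standard solution concept in models of industry dynamics. Equilibria can rarely be found in closed form, and the grids used to compute them grow exponentially with the number $d$ of state variables.

For a single decision maker with finitely many actions, Rust (1997) found a way around this growth. He drew $N$ states at random, solved the problem on those states, and used Bellman's equation to extend the solution to all others. If the transition density is bounded and the primitives are Lipschitz, the error is of order $1/\sqrt N$, and accuracy $\epsilon$ costs a polynomial in $d$ times $1/\epsilon^4$. He left open the problem of finding matching upper and lower bounds.

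Rust's proof depends on the contraction property, and with two players it breaks down in two places. First, the sampled game can have many equilibria, and one that is selected after seeing the grid may exploit sampling noise. Second, extending the solution to a new state requires choosing an equilibrium of a one-period game there. In general no continuous choice exists, and an arbitrary choice can change the other players' values by a fixed amount however large $N$ is. This destroys the expectations on which the grid solution was based. With a continuum of states, an exact stationary equilibrium need not even exist (Levy and McLennan, (2015)).

This paper shows that random grids work nevertheless. The *regret* of a strategy profile at a state is the most that any player gains by deviating there for one period, and its *average regret* is the integral of this gain over the states. Suppose there are $n$ players and $m$ action profiles, utilities lie in $[0,1]$, the discount factor is $\beta$, and the transition density is at most $K$. Theorem 4.1 extends any equilibrium of the sampled game to a stationary profile whose expected average regret is at most

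$$\frac{200\,n\sqrt m\,K^2}{(1-\beta)\sqrt N}. \tag{1.1}$$

The continuation values of this profile are close to those computed on the grid, and its action at any state is found from $O(mN)$ further evaluations. The primitives need only be measurable.

Let $comp(\epsilon,d)$ be the number of evaluations of the utilities and the density that the best randomized algorithm needs to reach expected average regret $\epsilon$. For fixed $\beta$ and $K\ge16$, and fixed action sets that give at least two players a choice, we obtain

$$comp(\epsilon,d)=\Theta\left(1/\epsilon^4\right)\quad\text{uniformly in } d. \tag{1.2}$$

Thus the exponent in Rust's upper bound for one decision maker is the exact exponent for games.

The main idea is to extend two objects from the grid. One is the continuation value, as in Rust's method. The other is a vector of state-dependent prices on the players' values. At a new state we choose the play that minimizes the violation of the equilibrium conditions plus the priced values. Although the minimizer is discontinuous, the minimum is Lipschitz, and so obeys a maximal inequality. By duality, the prices can then be adjusted until play off the grid fulfills the expectations formed on it. The argument applies to a general class of nonlinear integral equations (Theorem 3.1).

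Three qualifications should be stated at the outset.

First, (1.2) counts evaluations. The algorithm must also solve a finite game with $N$ states. That task does not depend on $d$, but finite games are PPAD-hard (Daskalakis, Golowich and Zhang, (2023)), and we claim no polynomial bound for it. The remaining arithmetic is polynomial for fixed players and action sets.

Second, (1.2) concerns average regret. Under Rust's Lipschitz condition we also obtain an $\epsilon$-equilibrium at every state, with a larger polynomial number of evaluations (Theorem 4.3).

Third, Bray (2022) showed that Rust's assumptions, with polynomial bounds, force nearly all state variables to behave almost like independent noise. Some such restriction is necessary for equilibrium at every state: without a density bound, that problem is exponential in $d$ for every $\beta\in(0,1)$ (Theorem 4.4). For average regret the restriction can be relaxed. With finitely many controlled states and $d$ persistent Gaussian state variables, a grid of size polynomial in $d$ suffices for each fixed $\epsilon$ (Theorem 5.1).

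Earlier approximations of general-sum games by Whitt (1980) and Nowak (1985) use partitions of the state space, which for Lipschitz primitives are exponentially large. Pakes and McGuire (2001) proposed a stochastic algorithm for Markov perfect equilibrium but gave no complexity bound. The sampling algorithm of Kearns, Mansour and Singh (2000) is independent of the state space, but it produces nonstationary strategies for a finite horizon, at a cost exponential in that horizon. For one decision maker, Kearns, Mansour and Ng (2002) and Beck et al. (2023) dispense with densities, and Belomestny (2026) obtains the exponent 2 for the value at one state, in fixed dimension, when transitions are continuous in total variation. These results all use the stability of the Bellman operator. For static games, Parise and Ozdaglar (2023) bound the error from sampling a network under a contraction condition, and Daskalakis et al. (2024) find smoothed equilibria by sampling actions. The closest relatives of Theorem 3.1 are the sampling theorems for dense graphs of Alon et al. (2003) and Rudelson and Vershynin (2007), which give the rate $N^{-1/4}$ up to logarithms.

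Section 2 defines regret and relates it to errors in the equilibrium equations. Section 3 presents the extension algorithm and its error bound. Section 4 gives the complexity bounds for games, and Section 5 contains extensions and open questions. Proofs are in the appendix.

## 2. Equilibrium and Regret

**Definition 2.1:** A *discrete dynamic game* consists of:

- players $i=1,\dots,n$ and a state space $S$;
- finite action sets $A_i$, with $A=A_1\times\dots\times A_n$ and $m=|A|$;
- utilities $u_i(s,a)$ and a transition law for the state;
- a discount factor $\beta\in(0,1)$.

Players observe the state and past play, and move simultaneously. Player $i$ maximizes the expectation of $(1-\beta)\sum_{t\ge0}\beta^tu_i(s_t,a_t)$. Unless stated otherwise we assume:

**(A1)** $S=[0,1]^d$ with Lebesgue measure $\lambda$, and each $u_i$ is measurable with values in $[0,1]$.

**(A2)** The next state has a jointly measurable density $p(z|s,a)\le K$.

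Necessarily $K\ge1$. The following condition is used only where mentioned.

**(A3)** $|p(z|s,a)-p(z|t,a)|\le K_p(z)\,|s-t|$, where $\int K_p(z)\lambda(dz)\le K_p$.

A *table* is an $n\times m$ matrix $Q$ with entries $Q_i(a)$, viewed as a one-period game. We write $|\cdot|$ for the Euclidean norm of a vector or table, $|\cdot|_\infty$ for its largest absolute entry, and $\|F\|_1=\int|F|\,d\lambda$. Let $X$ be the set of profiles of independent mixed actions. For $x\in X$, let $v(x,Q)\in R^n$ be the vector of expected payoffs, and put

$$r(x,Q)=\max_i\max_{a_i\in A_i}\big[v_i((a_i,x_{-i}),Q)-v_i(x,Q)\big].$$

Then $r\ge0$, with equality exactly at the Nash equilibria of $Q$, and

$$|v(x,Q)-v(x,Q')|_\infty\le|Q-Q'|_\infty,\qquad |r(x,Q)-r(x,Q')|\le2|Q-Q'|_\infty. \tag{2.1}$$

For $W:S\to[0,1]^n$, let $PW(s)$ be the table with entries $\int W_i(z)p(z|s,a)\lambda(dz)$, and let

$$Q_W(s)=(1-\beta)u(s)+\beta PW(s).$$

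A *stationary profile* is a measurable map $\alpha:S\to X$. Its value $V^\alpha$ is the unique bounded solution of $V(s)=v(\alpha(s),Q_V(s))$. We write $Q^\alpha=Q_{V^\alpha}$.

**Definition 2.2:** The *regret* and *average regret* of $\alpha$ are

$$r^\alpha(s)=r(\alpha(s),Q^\alpha(s)),\qquad R(\alpha)=\int r^\alpha\,d\lambda.$$

The *gain* $G^\alpha(s)$ is the supremum of what a single player can add to her payoff, starting from $s$, by using any other strategy, possibly history dependent. The profile is an *$\epsilon$-Markov perfect equilibrium* if $G^\alpha(s)\le\epsilon$ for all $s$.

**Lemma 2.1:** *For every $s$,*

$$r^\alpha(s)\le G^\alpha(s)\le r^\alpha(s)+\frac{\beta}{1-\beta}\min\Big\{KR(\alpha),\ \sup_t r^\alpha(t)\Big\}. \tag{2.2}$$

Average regret thus controls, at every state, the gain from all deviations after the current period. The next lemma bounds it by the error in the equilibrium equations.

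**Lemma 2.2:** *Given $\alpha$ and $W:S\to[0,1]^n$, define the residual*

$$e(s)=r(\alpha(s),Q_W(s))+\big|W(s)-v(\alpha(s),Q_W(s))\big|_\infty. \tag{2.3}$$

*Then*

$$\sup_s|Q^\alpha(s)-Q_W(s)|_\infty\le\frac{\beta K\|e\|_1}{1-\beta},\qquad R(\alpha)\le\frac{2K\|e\|_1}{1-\beta}. \tag{2.4}$$

It is therefore enough to find a pair $(\alpha,W)$ with a small integrated residual.

## 3. Random Grids without Contraction

The residual (2.3) depends on what is chosen at $s$ and on an integral of what is chosen elsewhere. This section treats all problems of that form. Here $(S,\lambda)$ may be any standard probability space that can be sampled and divided into $N$ sets of equal measure.

### 3.1 Definitions and the Extension Algorithm

**Definition 3.1:** A *kernel problem* consists of:

- a finite set $\Omega$ of *labels* and a map $w:\Omega\to[0,1]^n$;
- a measurable *kernel* $k:S\times S\to R^m$ and a number $\kappa>0$ with

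$$\iint|k(s,z)|^2\lambda(ds)\lambda(dz)\le\kappa^2,\qquad \int|k(s,s)|^2\lambda(ds)\le\kappa^2; \tag{3.1}$$

- a measurable real *loss* $\ell(s,\omega,b)$ that is 1-Lipschitz in the table $b$ and bounded at $b=0$.

We write $W\otimes k$ for the table with entries $W_ik_a$, and set $PW(s)=\int W(z)\otimes k(s,z)\lambda(dz)$. A *rule* is a measurable map $f:S\to\Omega$. With $Pf=P(w\circ f)$, its loss is

$$L(f)=\int\ell\big(s,f(s),Pf(s)\big)\lambda(ds).$$

Draw a grid $s_1,\dots,s_N$ independently from $\lambda$. For a labeling $\boldsymbol\omega=(\omega_1,\dots,\omega_N)$ of the grid, define

$$P_N\boldsymbol\omega(s)=\frac1N\sum_jw(\omega_j)\otimes k(s,s_j),\qquad L_N(\boldsymbol\omega)=\frac1N\sum_j\ell\big(s_j,\omega_j,P_N\boldsymbol\omega(s_j)\big).$$

We want to turn a labeling into a rule whose loss is almost as small.

Fix $\boldsymbol\omega$ and put $B=P_N\boldsymbol\omega$. Draw independent *test states* $t_1,\dots,t_N$ from $\lambda$. For arrays $y=(y_1,\dots,y_N)$ of tables, use the inner product $\langle y,y'\rangle=\frac1N\sum_ly_l\cdot y'_l$ and its norm $\|y\|$. A table-valued function is treated as an array by evaluating it at the test states. Let $Y=\{y:\|y\|\le2\}$. Each $y\in Y$ defines *prices* and a rule:

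$$g_y(s)=\frac1N\sum_ly_l\,k(t_l,s)\in R^n,\qquad f_y(s)=\mathop{\rm argmin}_{\omega\in\Omega}\big[\ell(s,\omega,B(s))+g_y(s)\cdot w(\omega)\big]. \tag{3.2}$$

Ties are broken by a fixed order. Both $B$ and $g_y$ are self-approximating in Rust's sense: each can be evaluated anywhere without interpolation.

**Definition 3.2:** The *extension algorithm* has three steps.

1. Draw the test states and set $y^1=0$.
2. For $j=1,\dots,N$, let $f_j=f_{y^j}$, draw a new state $z_j$ from $\lambda$, and form the array
$$\hat D^j_l=w(f_j(z_j))\otimes k(t_l,z_j)-B(t_l),\qquad l=1,\dots,N.$$
Let $y^{j+1}$ be the projection of $y^j+\hat D^j/(\kappa\sqrt{nN})$ on $Y$.
3. Divide $S$ into sets $I_1,\dots,I_N$ of equal measure. Draw $J_1,\dots,J_N$ independently and uniformly from $\{1,\dots,N\}$. Output the rule $f$ that equals $f_{J_c}$ on $I_c$.

Step 2 raises prices where the current rule delivers more than the grid solution anticipated, and lowers them where it delivers less. It is the online gradient method of Zinkevich (2003), and learning prices from a sample is familiar in online allocation (Devanur and Hayes, (2009)). Step 3 is a random form of the purification of Dvoretzky, Wald and Wolfowitz (1951). It yields a single function of the state, so the players will need no public randomization.

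### 3.2 Error Bounds

Define the minimized loss

$$\phi(s,b,g)=\min_{\omega}\,[\ell(s,\omega,b)+g\cdot w(\omega)].$$

However irregular the minimizer is,

$$|\phi(s,b,g)-\phi(s,b',g')|\le|b-b'|+\sqrt n\,|g-g'|. \tag{3.3}$$

Let $\lambda_N$ be the empirical measure of the grid, and put

$$\Delta=\sup_{\boldsymbol\omega\in\Omega^N,\ y\in Y}\ \int\phi\big(s,P_N\boldsymbol\omega(s),g_y(s)\big)\,(\lambda-\lambda_N)(ds).$$

**Lemma 3.1:** *For every labeling $\boldsymbol\omega$ and every $y\in Y$,*

$$\int\ell(s,f_y(s),B(s))\lambda(ds)+\langle y,Pf_y-B\rangle\le L_N(\boldsymbol\omega)+\Delta. \tag{3.4}$$

**Lemma 3.2:** $E\{\Delta\}\le16n\kappa/\sqrt N$.

The functions in the definition of $\Delta$ depend on the same grid over which they are averaged. We handle this by enlarging them to a class that is symmetric in the grid and a second sample, a device also used by Foster et al. (2019). The two lemmas give the main result of this section.

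**Theorem 3.1:** *In a kernel problem, let $\boldsymbol\omega$ be any measurable function of the grid, and let $f$ be its extension. Then for every $N\ge1$,*

$$E\big\{L(f)+\|Pf-P_N\boldsymbol\omega\|_1\big\}\le E\{L_N(\boldsymbol\omega)\}+\frac{30\,n\kappa}{\sqrt N}. \tag{3.5}$$

The labeling may be chosen by an adversary who has seen the grid. The bound involves neither the dimension of $S$ nor the number of labels.

**Corollary:** $\big|E\{\min_{\boldsymbol\omega}L_N(\boldsymbol\omega)\}-\inf_fL(f)\big|\le30n\kappa/\sqrt N$.

## 4. Complexity Bounds for Dynamic Games

**Definition 4.1:** The *sampled game* has states $s_1,\dots,s_N$, the original utilities, and Rust's normalized transition probabilities

$$p_N(s_j|s,a)=\frac{p(s_j|s,a)}{\sum_lp(s_l|s,a)},$$

taken to be $1/N$ when the denominator vanishes.

For a stationary profile $\hat x=(\hat x_1,\dots,\hat x_N)$ of this game, with values $\hat V_1,\dots,\hat V_N$, define

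$$\hat Q(s,a)=(1-\beta)u(s,a)+\beta\sum_j\hat V_j\,p_N(s_j|s,a),\qquad R_N=\frac1N\sum_jr(\hat x_j,\hat Q(s_j)).$$

The sampled game has a stationary equilibrium (Fink, (1964)), and $R_N$ is continuous in $\hat x$. A finite search therefore finds a profile with $R_N\le1/N$.

To apply Section 3, take a finite set $X_N\subset X$ such that each $x\in X$ has an $x'\in X_N$ with $\sum_i\sum_{a_i}|x_i(a_i)-x'_i(a_i)|\le1/N$. The labels are the pairs $(x,W)\in X_N\times\{0,\frac1N,\dots,1\}^n$, with $w(x,W)=W$. The kernel is $k(s,z)=(p(z|s,a))_{a\in A}$, so we may take $\kappa=K\sqrt m$. Let $[b]$ be the table $b$ with its entries truncated to $[0,1]$, and define

$$Q(s,b)=(1-\beta)u(s)+\beta[b],\qquad \ell=\tfrac13\Big(r(x,Q(s,b))+|W-v(x,Q(s,b))|_\infty\Big). \tag{4.1}$$

This loss is 1-Lipschitz in $b$ by (2.1).

The *random grid algorithm* solves the sampled game, rounds each $(\hat x_j,\hat V_j)$ to a label, and runs the extension algorithm. The output is a rule $f=(\alpha,W)$, whose first component is a stationary profile of the original game.

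**Theorem 4.1:** *Assume (A1) and (A2).*

*(i) Let $\hat x$ be any stationary profile of the sampled game, selected measurably from the grid, and let $\alpha$ be its extension. Put $\delta_N=E\{R_N\}+100nK\sqrt{m/N}$. Then*

$$E\{R(\alpha)\}\le\frac{2K\delta_N}{1-\beta},\qquad E\int|Q^\alpha-\hat Q|_\infty\,d\lambda\le\frac{K\delta_N}{1-\beta}. \tag{4.2}$$

*(ii) Conversely, the restriction to the grid of any fixed stationary profile $\alpha$ satisfies*

$$E\{R_N\}\le R(\alpha)+\frac{8K}{1-\beta}\sqrt{\frac{\log(2nmN)}N}.$$

Part (i) says that every equilibrium found on the grid corresponds to an approximate equilibrium of the game. Part (ii) says that each equilibrium of the game appears as an approximate equilibrium on the grid.

We now specify the model of computation. An algorithm draws all its random numbers in advance and does some preliminary work. Given a state $s$, it then returns $\alpha(s)$. In both phases it may adaptively evaluate $u(t,a)$ and $p(z|t,a)$ at points of its choice. Its *cost* is the largest number of evaluations used in the preliminary phase and at one state together. For given action sets, $\beta$ and $K$, let $comp(\epsilon,d)$ be the least cost at which $E\{R(\alpha)\}\le\epsilon$ can be guaranteed under (A1) and (A2). Throughout, $\epsilon\le1$.

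**Corollary:** *For all $d$, with an absolute implied constant,*

$$comp(\epsilon,d)=O\left(\frac{n^4m^3K^8}{(1-\beta)^4\epsilon^4}\right). \tag{4.3}$$

The next theorem shows that no algorithm has a smaller exponent.

**Theorem 4.2:** *Suppose at least two players have at least two actions each, $K\ge16$, and $\epsilon\le\beta(1-\beta)/512$. Then for all $d$,*

$$comp(\epsilon,d)\ge\frac1{20}\left(\frac{\beta(1-\beta)}{256\,\epsilon}\right)^4. \tag{4.4}$$

*The bound remains valid if the algorithm may also simulate a transition at unit cost. If $d\ge4\log_2(1/\epsilon)$, it holds for the subclass in which utilities are $4d$-Lipschitz and (A3) is satisfied with $K_p=64d$.*

In the hard games, the second player faces a decision worth about $\epsilon$ to her, which takes $1/\epsilon^2$ evaluations to resolve. Her choice has a large effect on the first player, whose own close decision depends on an average of $1/\epsilon^2$ such choices.

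We turn to the stricter requirement of near-optimality at every state. After running the random grid algorithm, we estimate $PW$ on a fresh grid and re-solve the one-period game wherever the estimated regret exceeds a threshold. Few states are affected, so continuation values change little.

**Theorem 4.3:** *Under (A1)–(A3), a randomized algorithm produces a stationary profile $\alpha^*$ with $E\{\sup_sG^{\alpha^*}(s)\}\le\epsilon$ at cost*

$$\tilde O\left(\frac{m\,(n^2m+d)^2K^8}{(1-\beta)^{12}\epsilon^8}\right), \tag{4.5}$$

*where $\tilde O$ omits factors logarithmic in these parameters and in $K_p$.*

A single decision maker with a simulator can act near-optimally at a cost that depends on neither $d$ nor $K$ (Kearns, Mansour and Ng, (2002)). In games the dependence on $K$ cannot be removed.

**Theorem 4.4:** *Let $\beta\in(0,1)$, $d\ge2$ and $K=2^{d+1}$. Consider games satisfying (A1) and (A2) with two players and two actions each. Any algorithm that guarantees*

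$$E\{\sup_sG^\alpha(s)\}\le\beta(1-\beta)^2/48$$

*has cost at least $(2^d-2)/3$. This holds even if it can simulate transitions, the utilities are $4d$-Lipschitz, and the transition law is $4d$-Lipschitz in total variation.*

## 5. Extensions and Conjectures

Theorem 3.1 allows signed, unbounded kernels, and this lets us treat persistent state variables. Let the state be $s=(c,\xi)$, where $c$ lies in a finite set $C$ and $\xi\in R^d$. The players control $c$ through arbitrary measurable probabilities $q(c'|s,a)$. Independently, $\xi$ follows a known Gaussian autoregression

$$\xi'=\Phi\xi+\text{noise},\qquad \text{noise}\sim\mathcal N(0,I-\Phi\Phi^\top),$$

where $\Phi$ has operator norm at most $\rho\in(0,1)$. Average regret is now taken with respect to the product $\lambda$ of the uniform law on $C$ and the stationary law $\mathcal N(0,I)$. When $\Phi=\rho I$, all $d$ variables have autocorrelation $\rho$, the kind of case that Bray showed to lie outside Rust's polynomial bound.

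**Theorem 5.1:** *In this model, with measurable utilities in $[0,1]$, let*

$$h=\left\lfloor\frac{\log\big(12\sqrt n\,|C|^{3/2}/((1-\beta)\epsilon)\big)}{\log(1/\rho)}\right\rfloor.$$

*A stationary profile with $E\{R(\alpha)\}\le\epsilon$ can be obtained by evaluating $u$ and $q$ at $O(N)$ states and solving a finite system on $N$ of them, where*

$$N=O\left(\frac{n^2m\,|C|^3(d+1)^h}{(1-\beta)^2\epsilon^2}\right). \tag{5.1}$$

The grid is polynomial in $d$ when the other parameters are fixed. As before, we make no claim about the time needed to solve the finite system.

Theorem 3.1 also has uses outside game theory. Represent a graph by its adjacency kernel, and take two labels with $w=(1,0)$ and $w=(0,1)$ and loss $\ell=-w_1b_2$. The corollary then says that the expected maximum cut density on $N$ vertices sampled with replacement is within $60/\sqrt N$ of that of the whole graph. The sampling theorems cited in the introduction use about $1/\epsilon^4$ vertices for accuracy $\epsilon$; here $O(1/\epsilon^2)$ suffice.

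Several questions remain. For equilibrium at every state, with a cost polynomial in $d$, our bounds place the exponent of $1/\epsilon$ between 4 and 8, and we conjecture that it exceeds 4. We have not determined the best dependence on $K$ or $\beta$. Finally, our grids are polynomial in the number $m$ of action profiles, which is exponential in the number of players. We conjecture that a grid polynomial in $n$ and $\log m$ suffices.

## 6. Appendix: Proofs

**Proof of Lemma 2.1:** A one-period deviation gives the first inequality. For any deviation by player $i$, a telescoping sum shows that her gain is

$$E\sum_{t\ge0}\beta^t\big[Q_i^\alpha(s_t,a_t)-V_i^\alpha(s_t)\big].$$

Given the history and her own current action, the bracket has expectation at most $r^\alpha(s_t)$. For $t\ge1$ the state $s_t$ has density at most $K$, so $E\{r^\alpha(s_t)\}\le\min\{KR(\alpha),\sup r^\alpha\}$. ∎

**Proof of Lemma 2.2:** Let $\theta=\sup_s|PV^\alpha(s)-PW(s)|_\infty$, so that $|Q^\alpha-Q_W|_\infty\le\beta\theta$ everywhere. By (2.1) and (2.3),

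$$|V^\alpha(s)-W(s)|_\infty\le\beta\theta+e(s).$$

Integrating against $p(\cdot|s,a)$ gives $\theta\le\beta\theta+K\|e\|_1$, which is the first bound. Next, $r^\alpha\le e+2\beta\theta$ by (2.1). Integrating, and using $1+2\beta K/(1-\beta)\le2K/(1-\beta)$, gives the second. ∎

**Proof of Lemma 3.1:** Exchanging the order of summation and integration,

$$\langle y,Pf_y\rangle=\int g_y\cdot w(f_y)\,d\lambda,\qquad \langle y,B\rangle=\frac1N\sum_jg_y(s_j)\cdot w(\omega_j).$$

By the first identity, the left side of (3.4) equals $\int\phi(s,B,g_y)\,d\lambda-\langle y,B\rangle$. The label $\omega_j$ is a candidate in the minimum defining $\phi$ at $s_j$, so the second identity gives

$$\int\phi(s,B,g_y)\,d\lambda_N\le L_N(\boldsymbol\omega)+\langle y,B\rangle.$$

The definition of $\Delta$ completes the proof. ∎

We use the following *vector contraction inequality* of Maurer (2016). Let $\mathcal F$ be a set of $N$-tuples $(F_1,\dots,F_N)$ of Euclidean vectors, and let $\psi_1,\dots,\psi_N$ be $\Lambda$-Lipschitz real functions. Let $\sigma_j$ be independent random signs, and $\boldsymbol\sigma_j$ independent vectors of independent random signs. Then

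$$E\sup_{\mathcal F}\sum_j\sigma_j\psi_j(F_j)\le\sqrt2\,\Lambda\,E\sup_{\mathcal F}\sum_j\boldsymbol\sigma_j\cdot F_j. \tag{6.1}$$

All suprema to which we apply it can be taken over countable dense subsets, so they are measurable.

**Proof of Lemma 3.2:** Let $s'_1,\dots,s'_N$ be an independent copy of the grid. Let $\mathcal B$ be the class of functions

$$b(s)=\frac1N\sum_j\big[W_j\otimes k(s,s_j)+W'_j\otimes k(s,s'_j)\big],\qquad W_j,W'_j\in[0,1]^n.$$

It contains every $P_N\boldsymbol\omega$, and it is unchanged when any $s_j$ is swapped with $s'_j$. Write $\phi_{b,y}(s)=\phi(s,b(s),g_y(s))$.

Given the grid and the test states, each $\lambda$-integral in $\Delta$ is the expectation of an average over the second sample. Move that expectation outside the supremum, and only then enlarge the class to $\mathcal B$. This gives

$$E\{\Delta\}\le E\sup_{b\in\mathcal B,\,y\in Y}\frac1N\sum_j\big[\phi_{b,y}(s'_j)-\phi_{b,y}(s_j)\big].$$

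Swapping a pair preserves both the joint law and $\mathcal B$. We may therefore multiply the brackets by independent signs, and obtain

$$E\{\Delta\}\le\frac2N\,E\sup_{b,y}\sum_j\sigma_j\phi_{b,y}(s_j).$$

By (3.3), $\phi$ is $\sqrt2$-Lipschitz in the vector $(b,\sqrt n\,g)$. Applying (6.1) conditionally on all the samples,

$$E\{\Delta\}\le\frac4N\Big(E\sup_b\sum_j\boldsymbol\sigma_j\cdot b(s_j)+\sqrt n\,E\sup_y\sum_j\boldsymbol\sigma'_j\cdot g_y(s_j)\Big). \tag{6.2}$$

Let $z$ run over the $2N$ points of the two samples. The first supremum in (6.2) is at most

$$\frac1N\sum_z\sum_i\Big|\sum_{j,a}\boldsymbol\sigma_{jia}\,k_a(s_j,z)\Big|.$$

By (3.1), $E|k(s_j,z)|^2\le\kappa^2$ whether or not $z$ is $s_j$. Each absolute value thus has expectation at most $\kappa\sqrt N$, for a total of $2n\kappa\sqrt N$.

The second supremum is twice the norm of the array $\big(\sum_j\boldsymbol\sigma'_j\otimes k(t_l,s_j)\big)_l$, whose squared norm has expectation at most $nN\kappa^2$. With the factor $\sqrt n$, it also contributes at most $2n\kappa\sqrt N$. Substitution in (6.2) proves the lemma. ∎

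**Proof of Theorem 3.1:** Put $D^j=Pf_j-B$, and define

$$\bar W=\frac1N\sum_jw\circ f_j,\qquad \bar D=P\bar W-B,\qquad \bar\ell=\frac1N\sum_j\int\ell(s,f_j(s),B(s))\lambda(ds).$$

Averaging (3.4) over $y^1,\dots,y^N$ gives

$$\bar\ell+\frac1N\sum_j\langle y^j,D^j\rangle\le L_N(\boldsymbol\omega)+\Delta. \tag{6.3}$$

*Price adjustment.* Given all draws before $z_j$, the array $\hat D^j$ has mean $D^j$. By (3.1) and $|w|^2\le n$,

$$E\|\hat D^j-D^j\|^2\le n\kappa^2,\qquad E\|B\|^2\le n\kappa^2,\qquad E\|\hat D^j\|^2\le4n\kappa^2.$$

Let $\eta=1/(\kappa\sqrt{nN})$. Projection on $Y$ does not increase the distance to any $y\in Y$, so

$$\|y^{j+1}-y\|^2\le\|y^j-y\|^2-2\eta\langle y-y^j,\hat D^j\rangle+\eta^2\|\hat D^j\|^2.$$

Summing over $j$ and maximizing over $y\in Y$ gives

$$2\Big\|\frac1N\sum_j\hat D^j\Big\|\le\frac1N\sum_j\langle y^j,\hat D^j\rangle+\frac2{\eta N}+\frac\eta{2N}\sum_j\|\hat D^j\|^2.$$

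The last two terms have total expectation at most $4\kappa\sqrt{n/N}$. The differences $\hat D^j-D^j$ are orthogonal, so their average has expected norm at most $\kappa\sqrt{n/N}$. Also $E\langle y^j,\hat D^j\rangle=E\langle y^j,D^j\rangle$. With (6.3) and Lemma 3.2, these facts yield

$$E\{\bar\ell+2\|\bar D\|\}\le E\{L_N(\boldsymbol\omega)\}+22n\kappa/\sqrt N. \tag{6.4}$$

*From the test states to all states.* Let

$$\Delta'=\sup_{W:S\to[0,1]^n}\Big[\|PW-B\|_1-\frac1N\sum_l|PW(t_l)-B(t_l)|\Big].$$

The Cauchy–Schwarz inequality gives $\|\bar D\|_1\le\|\bar D\|+\Delta'$. Given the grid, $B$ is fixed and the test states are independent. The usual symmetrization inequality and (6.1) then give

$$E\{\Delta'\}\le\frac{2\sqrt2}N\sum_iE\int\Big|\sum_{l,a}\boldsymbol\sigma_{lia}\,k_a(t_l,z)\Big|\lambda(dz)\le\frac{2\sqrt2\,n\kappa}{\sqrt N}. \tag{6.5}$$

*Purification.* Condition on everything before Step 3. The integral $\int\ell(s,f(s),B(s))\lambda(ds)$ has mean $\bar\ell$. The table $Pf(s)$ has mean $P\bar W(s)$, and is the sum over $c$ of the independent terms

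$$\int_{I_c}w(f_{J_c}(z))\otimes k(s,z)\lambda(dz).$$

The $c$th term has squared norm at most $\frac nN\int_{I_c}|k(s,z)|^2\lambda(dz)$. Adding the variances and integrating over $s$,

$$E\|Pf-P\bar W\|_1\le\kappa\sqrt{n/N}. \tag{6.6}$$

Finally, since $\ell$ is 1-Lipschitz,

$$L(f)+\|Pf-B\|_1\le\int\ell(s,f(s),B(s))\lambda(ds)+2\|Pf-B\|_1.$$

Combining (6.4)–(6.6) gives (3.5), because $22+4\sqrt2+2<30$. ∎

**Proof of Corollary to Theorem 3.1:** One direction follows by extending a minimizer of $L_N$. For the other, fix a rule $f$ and take $\omega_j=f(s_j)$. Given $s_j$, all terms of $P_N\boldsymbol\omega(s_j)$ but the $j$th are independent with mean $Pf(s_j)$. Hence

$$E|P_N\boldsymbol\omega(s_j)-Pf(s_j)|\le\kappa\sqrt{n/N}+2\kappa\sqrt n/N,$$

and so $E\{L_N(\boldsymbol\omega)\}\le L(f)+3\kappa\sqrt{n/N}$. ∎

**Proof of Theorem 4.1:** (i) Let $\hat P$ denote expectation under $p_N$, and put

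$$Z(s,a)=\frac1N\sum_jp(s_j|s,a),\qquad \zeta(s)=\max_a|1-Z(s,a)|.$$

Each $p(s_j|s,a)$ has mean 1 and variance at most $K$. Whether $s$ is fixed or is itself a grid point,

$$E\{(1-Z(s,a))^2\}\le\frac{K^2+(N-1)K}{N^2}\le\frac{K^2}N.$$

In both cases, therefore, $E\{\zeta(s)\}\le K\sqrt{m/N}$.

Let $\boldsymbol\omega$ be the rounded labeling. Column $a$ of $P_N\boldsymbol\omega(s)$ is $Z(s,a)$ times a $p_N$-average of the rounded values, so

$$|P_N\boldsymbol\omega(s)-\hat P\hat V(s)|_\infty\le\zeta(s)+1/N. \tag{6.7}$$

Truncation to $[0,1]$ does not increase this error. For a table with entries in $[0,1]$, rounding $\hat x_j$ changes $v$ by at most $1/N$ and $r$ by at most $2/N$. Rounding $\hat V_j$ adds at most $1/N$. Since $\hat V_j=v(\hat x_j,\hat Q(s_j))$, (2.1) gives

$$3L_N(\boldsymbol\omega)\le R_N+\frac7N+\frac3N\sum_j\zeta(s_j).$$

For $f=(\alpha,W)$ we have $3L(f)=\|e\|_1$. Theorem 3.1 now gives

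$$E\big\{\|e\|_1+3\|PW-P_N\boldsymbol\omega\|_1\big\}\le\delta_N. \tag{6.8}$$

The first bound in (4.2) follows from Lemma 2.2. By (2.4), (6.7) and (6.8), the second expectation in (4.2) is at most

$$\frac{\beta K\delta_N}{1-\beta}+\frac{\delta_N}3+2K\sqrt{m/N}\le\frac{K\delta_N}{1-\beta}.$$

(ii) Let $\theta=\max_j|\hat PV^\alpha(s_j)-PV^\alpha(s_j)|_\infty$. The evaluation of a fixed profile is a contraction, so $|\hat Q-Q^\alpha|_\infty\le\beta\theta/(1-\beta)$ on the grid. Hence

$$E\{R_N\}\le R(\alpha)+2E\{\theta\}/(1-\beta).$$

As in (6.7), $\theta$ is at most $\max_j\zeta(s_j)$ plus the largest error of the unnormalized averages. Each of these is a maximum of at most $nmN$ absolute errors. In each error, the diagonal term contributes at most $K/N$, and the other terms are conditionally independent with range at most $K/N$. Hoeffding's lemma bounds each expected maximum by $K/N+K\sqrt{\log(2nmN)/(2N)}$. Thus $E\{\theta\}\le4K\sqrt{\log(2nmN)/N}$. ∎

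**Proof of Corollary to Theorem 4.1:** Take $R_N\le1/N$ and $N=\lceil(202\,n\sqrt m\,K^2/((1-\beta)\epsilon))^2\rceil$. Forming the sampled game takes $O(mN^2)$ evaluations. Each test state, each $z_j$, and the state at which $\alpha$ is requested takes $O(mN)$ more. ∎

**Cells for the lower bounds.** For $d_0\le d$, form $2^{d_0}$ cells by restricting each of the first $d_0$ coordinates to either $[0,\frac12-\frac1{4d_0}]$ or $[\frac12+\frac1{4d_0},1]$. The cells have equal measure, cover at least half of $S$, and are at least $1/(2d_0)$ apart.

We will specify utilities and transitions that are constant on each cell. A move to a cell means a uniform draw from it. Some cells form an absorbing *sink*, with zero utilities and uniform density $p_0$. To extend the primitives to $S$, give the primitives of each cell the weight $\max\{0,\,1-4d_0\,{\rm dist}(s,\text{cell})\}$, and give the remaining weight to zero utilities and $p_0$. At most one cell has positive weight at any $s$. The resulting utilities are $4d_0$-Lipschitz, the density is $4d_0K$-Lipschitz in $s$, and the transition law is $4d_0$-Lipschitz in total variation.

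**Proof of Theorem 4.2:** It suffices to treat two players with actions $\pm1$, since further players can be made irrelevant and further actions can be duplicates. Put

$$\gamma=\frac{256\,\epsilon}{\beta(1-\beta)}\le\frac12,$$

and let $M$ be the least power of two with $M\ge(64/\gamma)^4$. Then $8M\le1/\epsilon^4$. We use $8M$ cells: those just described if $d\ge4\log_2(1/\epsilon)$, and equal strips covering $S$ otherwise. They form four layers of $2M$ cells each:

- top cells $l=1,\dots,2M$;
- middle cells $(j,\tau)$, with $j\le M$ and $\tau=\pm1$;
- bottom cells $(h,\tau)$, with $h\le M$ and $\tau=\pm1$;
- the sink.

Each layer has measure at least $1/8$.

*A random game.* Draw independent uniform signs $b_j$ and $c_l$. Given these, draw independent signs $U_{lj}$ and $H_{jh}$ with means $\gamma c_lb_j$ and $\gamma b_j$. Play proceeds as follows.

- In top cell $l$, player 1 chooses $a_1$. The state moves to middle cell $(j,a_1U_{lj})$, with $j$ uniform.
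- In middle cell $(j,\tau)$, player 2 chooses $a_2$, and player 1 receives utility 1 if $a_2=\tau$. The state moves to bottom cell $(h,a_2H_{jh})$, with $h$ uniform.
- In bottom cell $(h,\tau)$, player 2 receives utility 1 if $\tau=1$. The state moves to the sink.

All other utilities are zero. The density is at most 16, and any evaluation or simulation can be answered by revealing at most one entry of $U$ or $H$.

*Small regret requires knowing the $c_l$.* Fix a stationary profile. Let $\nu_l$ be player 1's mean action over top cell $l$. Let $\mu_j$ be player 2's mean action over the two cells $(j,\pm1)$. Put

$$\bar H_j=\frac1M\sum_hH_{jh},\qquad F_l=\frac1M\sum_jU_{lj}\mu_j.$$

The advantage of action $+1$ over action $-1$ is $\beta(1-\beta)\bar H_j$ for player 2 in cell $(j,\tau)$, and $\beta(1-\beta)F_l$ for player 1 in cell $l$. Therefore

$$R(\alpha)\ge\frac{\beta(1-\beta)}{16}\Big[\frac1M\sum_j\big(|\bar H_j|-\mu_j\bar H_j\big)+\frac1{2M}\sum_l\big(|F_l|-\nu_lF_l\big)\Big]. \tag{6.9}$$

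Let $\varrho=\frac1M\sum_jb_j\mu_j$ and $\chi=\frac1{2M}\sum_lc_l\nu_l$. If we replace $\bar H_j$ by $\gamma b_j$ and $F_l$ by $\gamma c_l\varrho$, the bracket becomes

$$\gamma\,(1-\varrho+|\varrho|-\varrho\chi)\ge\gamma(1-\chi)/2.$$

The inequality follows by considering the two signs of $\varrho$, since $|\varrho|,|\chi|\le1$.

To bound the effect of this replacement, note first that $E|\bar H_j-\gamma b_j|\le M^{-1/2}$. Next let $Z_{lj}=U_{lj}-\gamma c_lb_j$. For every $\mu\in[-1,1]^M$, the average of $|F_l-\gamma c_l\varrho|$ is at most $\|Z\|_{\rm op}/M$. Given $b$ and $c$, the entries of $Z$ are independent, with mean zero, variance at most 1 and absolute value at most 2. Thus

$$E\|Z\|_{\rm op}^4\le\sum_{j,j'}E\Big(\sum_lZ_{lj}Z_{lj'}\Big)^2\le2M^3+64M^3,$$

and $E\|Z\|_{\rm op}/M\le3M^{-1/4}$. For $|\nu|\le1$ the function $t\mapsto|t|-\nu t$ is 2-Lipschitz, so the expected error is at most $8M^{-1/4}\le\gamma/8$. However the profile depends on the game, we obtain

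$$E\{R(\alpha)\}\ge\frac{\beta(1-\beta)\gamma}{16}\left[\frac{1-E\{\chi\}}2-\frac18\right]. \tag{6.10}$$

*Learning $c_l$ is expensive.* Consider an algorithm of cost $T\le1/(20\gamma^4)$. Fix its random numbers and a state $s$ in top cell $l$. Reveal to it, free of charge, row $l$ of $U$ and all $c_{l'}$ with $l'\ne l$. This information is independent of $c_l$, because the $b_j$ are uniform. What remains is a problem of testing a mixture of biased coins, of the kind studied by Lee and Valiant (2021).

Each new entry amounts to one of the signs $H_{jh}$ or $c_{l'}U_{l'j}$, which is an independent observation with mean $\gamma b_j$. Let $\theta={\rm artanh}\,\gamma\le4\gamma/3$, and let $\Sigma_j$ be the sum of the earlier such observations on $b_j$. Given the history and $c_l$, Bayes' rule shows that the $b_j$ are independent, and that the next observation on $b_j$ has mean

$$\gamma\tanh\big(\theta(\Sigma_j+c_lU_{lj})\big).$$

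The means for $c_l=1$ and $c_l=-1$ differ by at most $2\gamma\theta$, and both lie in $[-\frac12,\frac12]$. The Kullback–Leibler divergence between the two laws is at most their chi-square divergence, which is at most $\frac43(2\gamma\theta)^2\le10\gamma^4$.

By the chain rule and Pinsker's inequality, the two laws of the complete history are within $\sqrt{5T\gamma^4}\le\frac12$ in total variation. So the product of $c_l$ and player 1's mean action at $s$ has expectation at most $\frac12$. Averaging over $s$, $l$ and the random numbers gives $E\{\chi\}\le\frac12$. By (6.10),

$$E\{R(\alpha)\}\ge\beta(1-\beta)\gamma/128=2\epsilon.$$

Hence the algorithm fails on at least one of these games. ∎

**Proof of Theorem 4.3:** Run the random grid algorithm with $R_N\le1/N$ to obtain $(\alpha,W)$. Draw a fresh grid $s'_1,\dots,s'_N$, evaluate $W$ on it, and put

$$Q'(s)=Q\Big(s,\ \frac1N\sum_jW(s'_j)\otimes k(s,s'_j)\Big),\qquad \theta=\sup_s|Q'(s)-Q_W(s)|_\infty.$$

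We may assume $K_p>0$. The cube has a net of radius $1/(K_p\sqrt N)$ with at most $(1+K_p\sqrt{dN})^d$ points. Applying Hoeffding's lemma on the net and (A3) between its points, conditionally on $W$, gives

$$E\{\theta\}\le K\sqrt{\frac{\log(2nm)+d\log(1+K_p\sqrt{dN})}{2N}}+\frac2{\sqrt N}. \tag{6.11}$$

Let $\tau=(1-\beta)\epsilon/2$ and take $N\ge2/\tau$. Set $\alpha^*(s)=\alpha(s)$ if $r(\alpha(s),Q'(s))\le\tau$. Otherwise let $\alpha^*(s)$ be the first $x\in X_N$ with $r(x,Q'(s))\le\tau$. Such an $x$ exists, by rounding a Nash equilibrium of $Q'(s)$.

Write $\Theta=\|e\|_1+2\theta$. At every state where the profile is changed, $e(s)+2\theta>\tau$, so these states have measure at most $\Theta/\tau$. Residuals never exceed 2. The residual $e^*$ of $(\alpha^*,W)$ therefore satisfies $\|e^*\|_1\le3\Theta/\tau$. By (2.1) and Lemma 2.2,

$$\sup_sr^{\alpha^*}(s)\le\tau+2\theta+\frac{2K\|e^*\|_1}{1-\beta}\le\tau+\frac{7K\Theta}{(1-\beta)\tau}.$$

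Lemma 2.1 then gives

$$\sup_sG^{\alpha^*}(s)\le\frac\epsilon2+\frac{14K\Theta}{(1-\beta)^3\epsilon}.$$

By (6.8) and (6.11), we have $E\{\Theta\}\le(1-\beta)^3\epsilon^2/(28K)$ for some

$$N=\tilde O\left(\frac{(n^2m+d)K^4}{(1-\beta)^6\epsilon^4}\right).$$

The cost is $O(mN^2)$. ∎

**Proof of Theorem 4.4:** We use a variant of the centipede game of Rosenthal (1981). Take $d_0=d$, make one cell the sink, and number the others $1,\dots,M$, where $M=2^d-1$. The players move in alternate cells. The mover in cell $j$ has two actions:

- *Stop* gives her utility $\beta/2$, gives the other player 0, and leads to the sink.
- *Pass* gives her 0, gives the other player 1, and leads to cell $j+1$.

In the *base game*, passing in cell $M$ instead gives both players 1 and leads to the sink. In *variant* $j^*$, for $2\le j^*\le M$, passing in cell $j^*$ gives both players 0 and leads to the sink. The density is at most $2^{d+1}$.

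Suppose $r^\alpha\le\beta(1-\beta)^2/16$ everywhere. Then an action that is worse by at least $\beta(1-\beta)/4$ has probability at most $(1-\beta)/4$. Stopping is always worth $\beta(1-\beta)/2$ to the mover.

In the base game, passing in cell $M$ is better by at least $(1-\beta)/2$. If passing has probability at least $3/4$ throughout cell $j+1$, then passing in cell $j$ is worth at least $\frac34\beta(1-\beta)$. By induction, passing has probability at least $3/4$ throughout cell 1.

In variant $j^*$, passing in cell $j^*-1$ is worth 0. If passing has probability at most $(1-\beta)/4$ throughout cell $j+1$, then passing in cell $j$ is worth at most $\beta(1-\beta)/4$, since values are at most 1. By induction, passing has probability at most $1/4$ throughout cell 1.

By Markov's inequality, the algorithm meets the supposed regret bound with probability at least $2/3$ in each game. Fix a state in cell 1, and run the algorithm on the base game and on variant $j^*$ with the same random numbers. The outputs must differ with probability at least $1/3$. They can differ only if the base run consults a state at which cell $j^*$ has positive weight. Each evaluation or simulation concerns at most one cell, so summing over $j^*$ gives a cost of at least $(M-1)/3$. ∎

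**Proof of Theorem 5.1:** Let $\mathcal U g(\xi)=E\{g(\xi')|\xi\}$, and let $H_\iota$ be the orthonormal Hermite polynomials on $R^d$. The operator $\mathcal U$ maps $\exp(\vartheta\cdot\xi-|\vartheta|^2/2)$ to the same function with $\Phi^\top\vartheta$ in place of $\vartheta$. It therefore acts on the Hermite polynomials of degree $j$ as the $j$th symmetric tensor power of $\Phi^\top$, which has norm at most $\rho^j$. Discarding degrees above $h$ changes $\mathcal U$ by at most $\rho^{h+1}$ in the $L^2$ operator norm.

Use the labels and loss of Section 4 with the kernel

$$k_a(s,s')=|C|\,q(c'|s,a)\sum_{|\iota|\le h}(\mathcal UH_\iota)(\xi)\,H_\iota(\xi'),$$

set to zero on the null set $s=s'$. The sum has at most $(d+1)^h$ terms, so (3.1) holds with $\kappa^2=m|C|(d+1)^h$. Write $P^k$ for the operator of this kernel and $P$ for the true expectation operator. Bounding a maximum over $(i,c')$ by a Euclidean norm gives, for all $W:S\to[0,1]^n$,

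$$\int|PW-P^kW|_\infty\,d\lambda\le\sqrt{n|C|}\,\rho^{h+1}. \tag{6.12}$$

For unknowns $(x_j,W_j)\in X\times[0,1]^n$ on the grid, let

$$Q_j=Q\Big(s_j,\ \frac1N\sum_lW_l\otimes k(s_j,s_l)\Big).$$

These tables are continuous in the unknowns and have entries in $[0,1]$. Kakutani's theorem gives a point at which each $x_j$ is a Nash equilibrium of $Q_j$ and $W_j=v(x_j,Q_j)$. Rounding it shows that $3E\{\min L_N\}\le(4+3\kappa)/N$.

Let $(\alpha,W)$ be the extension of a minimizing labeling. By Theorem 3.1 and (6.12), its true residual satisfies

$$E\|e\|_1\le100n\kappa/\sqrt N+3\sqrt{n|C|}\,\rho^{h+1}. \tag{6.13}$$

It remains to replace Lemma 2.2. Put

$$F(\xi)=\max_c|V^\alpha(c,\xi)-W(c,\xi)|_\infty.$$

Then $|Q^\alpha-Q_W|_\infty\le\beta\,\mathcal UF$, and $F\le\beta\,\mathcal UF+\max_ce(c,\cdot)$. The operator $\mathcal U$ preserves Gaussian means, so the mean of $F$ is at most $|C|\,\|e\|_1/(1-\beta)$. Since $r^\alpha\le e+2\beta\,\mathcal UF$,

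$$R(\alpha)\le\frac{2|C|\,\|e\|_1}{1-\beta}.$$

By the choice of $h$, the second term of (6.13) contributes at most $\epsilon/2$ to $E\{R(\alpha)\}$. The first does the same when $N\ge\big(400\,n|C|\kappa/((1-\beta)\epsilon)\big)^2$. The functions $u$ and $q$ are evaluated only at the grid, the test states, the $z_j$, and the state at which an action is requested. ∎
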